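# Exact reconstruction is robust after a change of density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector $v$ in a symmetric convex body $T\subset\mathbb R^n$ is observed through scalar products with i.i.d. random vectors $X_i$ of arbitrary law. Assume only that, with probability at least $1-e^{-\gamma k}$, $k$ noiseless observations determine every $v\in T$ up to a given error. We show that each $X_i$ can be multiplied by a number depending on $X_i$ alone, so that $O_\gamma(k)$ observations locate $v$ in spite of noise and of a fixed proportion of gross errors. The rescaled vectors have controlled second moments modulo a fixed subspace of dimension $O_\gamma(k)$, and this subspace cannot be avoided. If the low $M^*$-estimate holds for all $T$, with such a probability, at one sufficiently large $k$, then a single rescaling serves all star-shaped sets and all sample sizes above $O_\gamma(k)$.

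**Résumé**

**La reconstruction exacte est robuste après un changement de densité.** On suppose que $k$ mesures linéaires i.i.d., de loi quelconque et non bruitées, déterminent à une erreur donnée près tout point d'un corps convexe symétrique, avec probabilité au moins $1-e^{-\gamma k}$. Nous montrons qu'en multipliant chaque mesure par un poids qui ne dépend que d'elle, on obtient une reconstruction robuste à partir de $O_\gamma(k)$ mesures. Les moments d'ordre deux restent contrôlés modulo un sous-espace de dimension $O_\gamma(k)$.

---

This Note asks whether random measurements that reconstruct a signal from exact data can always be made to reconstruct it from noisy data. Let $X,X_1,X_2,\dots$ be independent vectors with law $\mu$ on $\mathbb R^n$, and put $\Gamma_k=\sum_{i=1}^k\langle X_i,\cdot\rangle e_i$. For $v$ in a symmetric convex set $T$, reconstruction from the exact data $\Gamma_kv$ amounts to $\ker\Gamma_k\cap T$ being small. Reconstruction from noisy data requires a lower bound on $\|\Gamma_kt\|$ for the long vectors $t\in T$.

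Mendelson, Pajor and Tomczak-Jaegermann proved both properties for isotropic subgaussian measures [11, Theorems 6 and 7]. The two have different symmetries: changing the lengths of the $X_i$ preserves the first and may destroy the second. Suppose that only the first is known. Can one find the right lengths? The length given to $X_i$ should depend on $X_i$ alone, so that the measurements remain i.i.d. The new vectors must also be normalized, since a huge common factor defeats any noise.

The small-ball method [7,10] removed the subgaussian assumption from [11], at the cost of a complexity parameter that depends on $\mu$. It starts from a normalization and a small-ball condition, and yields both properties together. These assumptions alone do not give the Gaussian parameter [6,15]. In sparse recovery it is known that conditions on the kernel are strictly weaker than restricted isometry [2,4]. Rescalings are classical when the whole space is to be normalized, as in the theorems of Lewis [9] and Forster [5]. We have not found in the literature a rescaling obtained from the sections of a set by random kernels.

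Here we show that the answer is positive for every measure and every symmetric convex body, provided that exact reconstruction holds with exponentially high probability. The normalization holds modulo a subspace of dimension $O(k)$, so the results are informative when $n$ is large compared with $k$. For a measure that reconstructs all bodies at the Gaussian rate, the assumptions of the small-ball method turn out to be *necessary*, up to the rescaling and this subspace. If the measure is also isotropic and $\|X\|$ is rarely small, no rescaling is needed.

The mechanism is as follows. By duality, a small section provides certain linear combinations of the $X_i$. An exponential probability allows us to erase a proportion of the sample, and this forces the best combination to have many coefficients of maximal size. So if the lengths are too small for robustness, there are many short combinations with flat coefficients. We raise the lengths where these coefficients sit and lower them elsewhere. At an equilibrium, short flat combinations are rare enough to give robustness, and frequent enough to bound the second moments.

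We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_T$ for the gauge of $T$ and $T^\circ$ for its polar.

**Definition 1.** Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For $T\subset\mathbb R^n$ and $\gamma>0$, set $\ell_*(T)=\mathbb E\sup_{t\in T}|\langle G,t\rangle|$ and
$$r_k^*(\gamma,T)=\inf\{\rho>0:\ \ell_*(T\cap\rho S^{n-1})\le\gamma\rho\sqrt k\}.$$

We recall the first of the two results of [11].

**Theorem 2** ([11, Theorem 6]). *For every $\alpha\ge1$ there is $\gamma>0$ with the following property. Let $\mu$ be isotropic, with $\|\langle X,t\rangle\|_{\psi_2}\le\alpha\|t\|$ for all $t$. If $T$ is star-shaped and $1\le k\le n$, then $\ker\Gamma_k\cap T\subset r_k^*(\gamma,T)B_2^n$ with probability at least $1-e^{-\gamma k}$.*

**Remark 1.** In particular, these measures satisfy the low $M^*$-estimate, in the form going back to [12]: for every symmetric convex body $T$,
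$$\mathbb P\Big(\ker\Gamma_k\cap T\subset\frac{\ell_*(T)}{\gamma\sqrt k}\,B_2^n\Big)\ge1-e^{-\gamma k}.\tag{1}$$

**Definition 3.** A *weight* is a Borel function $\varphi:\mathbb R^n\to(0,\infty)$. We write $Y=\varphi(X)X$ and $Y_i=\varphi(X_i)X_i$. A *selection* of length $N$ is a random vector $a\in[-1,1]^N$, which may depend on $X_1,\dots,X_N$ and on additional randomness. Given a weight and a selection, we put $W=N^{-1}\sum_{i\le N}a_iY_i$.

The equilibrium described above is the content of our main lemma.

**Lemma 4.** *There is an absolute constant $C$ for which the following holds. Let $\mu$ be supported in $B_2^n$, and let $N\ge2$, $0<\lambda\le1$ and $b\ge1$. Let $\mathcal Q$ be a closed convex set of positive semidefinite matrices containing $0$. Then there are a finitely valued, $\mu$-a.e. continuous weight $\varphi$, a matrix $Q\in\mathcal Q$ and a subspace $F$ with $\dim F\le CN/\lambda^2$, such that:*

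*(a) $Y=Y'+Y''$, where $Y''\in F$ and $\mathbb E\langle Y',t\rangle^2\le C\lambda^{-1}(N\langle Qt,t\rangle+\|t\|^2)$ for all $t$;*

*(b) every selection of length $N$ with $\mathbb E\,W\otimes W\in\mathcal Q$ satisfies*
$$\sigma(a):=\frac1N\,\mathbb E\sum_{i\le N}a_i^2\,\mathbf 1_{\{\varphi(X_i)\le b\}}<2\lambda .$$

We apply it first to a single set.

**Theorem 5.** *For every $0<\gamma\le1$ there are $c,C>0$ for which the following holds. Let $\mu$ be any probability measure on $\mathbb R^n$ and $T$ a symmetric convex body. Assume that for some $k\ge1$ and $\rho>0$,*
$$\mathbb P(\ker\Gamma_k\cap T\subset\rho B_2^n)\ge1-e^{-\gamma k}.\tag{2}$$
*Then there are a weight $\varphi$ and a subspace $F$ with $\dim F\le Ck$, such that:*

*(a) for each $m\ge Ck$, with probability at least $1-e^{-cm}$, every $t\in T$ with $\|t\|\ge2\rho$ satisfies*
$$\big|\{i\le m:\ |\langle Y_i,t\rangle|\ge\|t\|\}\big|\ge cm;\tag{3}$$

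*(b) $Y=Y'+Y''$, where $Y''\in F$ and $\mathbb E\langle Y',t\rangle^2\le C(\|t\|^2+k\rho^2\|t\|_T^2)$ for all $t$.*

On the event in (a), let $v,y\in T$ satisfy $|\langle Y_i,y-v\rangle|\le\theta$ for all but fewer than $cm$ indices. Applying (3) to $(y-v)/2$ gives $\|y-v\|\le\max\{4\rho,\theta\}$. Thus the reconstruction tolerates both noise and gross errors. Conversely, (a) gives back (2) with other constants.

When the Gaussian estimate is available for all bodies, the weight can be chosen independently of $T$ and the last term in (b) disappears. One value of $k$ then controls all larger sample sizes.

**Theorem 6.** *For every $0<\gamma\le1$ there are $c,C>0$ for which the following holds. Let $\mu$ be any probability measure on $\mathbb R^n$. Assume that for one $k$ with $\gamma\sqrt k\ge40$, estimate (1) holds for every symmetric convex body. Then there are a weight $\varphi$ and a subspace $F$ with $\dim F\le Ck$, such that:*

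*(a) for each $m\ge Ck$ and each star-shaped $T$, with probability at least $1-e^{-cm}$, every $t\in T$ with $\|t\|>r_m^*(c,T)$ satisfies (3);*

*(b) $\mathbb P(|\langle Y,t\rangle|\ge\|t\|)\ge c$ for all $t\in\mathbb R^n$, and $\mathbb E\langle Y,t\rangle^2\le C\|t\|^2$ for all $t\in F^\perp$.*

So $Y$ satisfies a small-ball condition and is isotropic on $F^\perp$ up to constants. For isotropic measures with typical norm of order $\sqrt n$, both $\varphi$ and $F$ can be removed.

**Corollary 7.** *For every $0<\gamma\le1$ there are $c,C>0$ for which the following holds. Let $\mu$ be isotropic and satisfy the assumption of Theorem 6 for some $k\le cn$. Assume that $\mathbb P(\|X\|<\sqrt n/2)\le c$. Then for each $m\ge Ck$ and each star-shaped $T$, with probability at least $1-e^{-cm}$,*
$$\|\Gamma_mt\|^2/m\ge c\|t\|^2\quad\text{for all }t\in T\text{ with }\|t\|>r_m^*(c,T).$$

This is the lower estimate of [11, Theorem 7], with a small constant in place of $1-\varepsilon$, deduced from the kernels without a $\psi_2$ assumption. We do not claim the upper estimate.

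Information on the single body $B_1^n$ gives an analogue of [11, Corollary 8]. Let $T_p$ be the unit ball of weak $\ell_p^n$.

**Corollary 8.** *Assume (2) for $T=B_1^n$, and let $\varphi$, $Y'$ be given by Theorem 5. Each coordinate of $Y'$ has second moment at most $C(1+k\rho^2)$. For $m\ge Ck$, with probability at least $1-e^{-cm}$, all $v,y\in T_p$ with $0<p<1$ satisfy*
$$\|y-v\|\le C\Big(\frac1m\sum_{i\le m}\langle Y_i,y-v\rangle^2\Big)^{1/2}+C_p\,\rho^{2/p-1}.$$
*Here $c,C$ depend only on $\gamma$, and $C_p$ only on $p$.*

**Remark 2.** The order of $\dim F$ in both theorems and the factor $k$ in Theorem 5(b) are optimal. If the probability in (2) is only $1/2$, then $\dim F$ may have to be of order $k^2$. Examples are given after the proofs. The weight comes from a fixed point theorem, and we give no algorithm to compute it.

We turn to the proofs. Two ingredients are borrowed. Inequality (5) below is a version of the sampling estimates for the cut norm in [1,13]. The minimax argument leading to (8) is adapted from Dadush, Garg, Lovett and Nikolov [3]. Every choice of coefficients below can be made measurably, by taking the lexicographically first point of a compact set.

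*Proof of Lemma 4.* Cut $\mathbb R^n$ into equal cubes of diameter at most $1/(2bN)$ by hyperplanes of $\mu$-measure zero. Let $(\Omega_l)$ be the finitely many cubes of positive measure. Let $\Phi$ be the box of weights that take a constant value $\varphi_l\in[1/N,2b]$ on each $\Omega_l$, and equal $1$ elsewhere.

Identify a selection with the law of $(X_1,\dots,X_N,a)$. These laws form a convex, weakly compact set. Since the hyperplanes are null, $\mathbb E\,W\otimes W$ is jointly continuous in the law and in $\varphi\in\Phi$. So is the *profile* $w=(w_l)$ of the selection, defined by
$$w_l=\frac1{N\mu(\Omega_l)}\sum_{i\le N}\mathbb E\,a_i^2\mathbf 1_{\{X_i\in\Omega_l\}}\in[0,1].$$

For $\varphi\in\Phi$, let $K(\varphi)$ be the set of profiles of selections with $\mathbb E\,W\otimes W\in\mathcal Q$, and let
$$K'(\varphi)=\Big\{w\in K(\varphi):\ \sum_{l:\,\varphi_l\le b}\mu(\Omega_l)w_l\ge2\lambda\Big\}.$$
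Both sets are convex, and $0\in K(\varphi)$. Both correspondences have closed graphs; for $K'$ this holds because the sum is upper semicontinuous in $(\varphi,w)$. Hence $\Delta=\{\varphi:K'(\varphi)\ne\emptyset\}$ is closed, and (b) holds for every $\varphi\notin\Delta$.

Put $K''(\varphi)=K'(\varphi)$ on the interior of $\Delta$ relative to $\Phi$, and $K''(\varphi)=\operatorname{conv}(\{0\}\cup K'(\varphi))$ elsewhere. This correspondence has a closed graph and nonempty convex values contained in $K(\varphi)$. Apply Kakutani's theorem to
$$(\varphi,w)\mapsto\Big(\operatorname*{argmax}_{\varphi'\in\Phi}\sum_l(w_l-\lambda)\varphi'_l\Big)\times K''(\varphi).$$
We obtain $\varphi$ and $w\in K''(\varphi)$ such that
$$w_l>\lambda\ \Rightarrow\ \varphi_l=2b,\qquad w_l<\lambda\ \Rightarrow\ \varphi_l=1/N.$$
The first implication shows that $w\notin K'(\varphi)$, so $\varphi$ is not interior to $\Delta$. Choose $\varphi^*\in\Phi\setminus\Delta$ with $\|\varphi^*-\varphi\|_\infty\le1/N$. This is the required weight, and it remains to prove (a) for it.

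Fix a selection $a$ with profile $w$ and with $Q=\mathbb E\,W\otimes W\in\mathcal Q$, where $W$ is formed with $\varphi$. Let $\mathcal H\subset L_2(\mu)$ consist of the functions that are constant on each cube and vanish on the cubes where $\varphi_l=1/N$. On $\mathcal H$ consider the nonnegative quadratic form
$$\mathcal E(f)=\frac1N\,\mathbb E\Big(\sum_ia_if(X_i)\Big)^2 .$$
Since $w_l\ge\lambda$ on the remaining cubes,
$$\mathcal E(f)\ge\lambda\|f\|_{L_2}^2+\frac1N\,\mathbb E\sum_{i\ne j}a_ia_jf(X_i)f(X_j).$$
Diagonalize $\mathcal E$ in an orthonormal basis, and let $\psi_1,\dots,\psi_d$ be the eigenvectors with eigenvalue below $\lambda/2$. The vectors $\Psi_i=(\psi_s(X_i))_{s\le d}$ are independent and isotropic in $\mathbb R^d$. Summing the last inequality over the $\psi_s$ gives
$$\frac{\lambda dN}2\le\mathbb E\max_{a\in[-1,1]^N}\Big|\sum_{i\ne j}a_ia_j\langle\Psi_i,\Psi_j\rangle\Big|.\tag{4}$$

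We claim that
$$\mathbb E\max_{a\in[-1,1]^N}\Big|\sum_{i\ne j}a_ia_j\langle\Psi_i,\Psi_j\rangle\Big|\le4N^2+32N\sqrt{Nd}.\tag{5}$$
The sum equals four times the average, over all $J\subset\{1,\dots,N\}$, of the same sum restricted to $i\in J$, $j\notin J$. So fix $J$. For a compact set $V\subset\mathbb R^d$, an index set $I$ and independent signs $\varepsilon_j$, symmetrization and contraction [8, Chapters 4 and 6] give
$$\mathbb E\sup_{v\in V}\sum_{j\in I}|\langle\Psi_j,v\rangle|\le N\sup_{v\in V}\|v\|+4\,\mathbb E\sup_{v\in V}\Big|\Big\langle\sum_{j\in I}\varepsilon_j\Psi_j,v\Big\rangle\Big|.$$
With $V=B_2^d$ and $I=J$, this shows that the zonotope $V_J=\sum_{i\in J}[-\Psi_i,\Psi_i]$ has expected radius at most $N+4\sqrt{Nd}$. Now condition on $(\Psi_i)_{i\in J}$ and take $V=V_J$ and $I=J^c$. The last supremum equals $\sum_{i\in J}|\langle\sum_{j\notin J}\varepsilon_j\Psi_j,\Psi_i\rangle|$, whose expectation is at most $N\sqrt{Nd}$. The restricted sum therefore contributes at most $N^2+8N\sqrt{Nd}$, which proves (5). By (4) and (5), $d\le CN/\lambda^2$.

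On each cube with $\varphi_l>1/N$, let $\bar Y$ be $\varphi_l$ times the centre of the cube. Let $\bar Y=0$ elsewhere. Then $\|\bar Y-\varphi(X)X\|\le1/N$, and $f_t=\langle\bar Y,t\rangle$ belongs to $\mathcal H$. Consequently
$$\mathcal E(f_t)\le2N\langle Qt,t\rangle+2\|t\|^2/N.$$
Set $z_s=\mathbb E\,\psi_s(X)\bar Y$, $F=\operatorname{span}(z_s)_{s\le d}$ and $Y''=\sum_{s\le d}\psi_s(X)z_s$. Then $\langle\bar Y-Y'',t\rangle$ is the projection of $f_t$ onto the eigenvectors with eigenvalue at least $\lambda/2$. Its second moment is thus at most $2\mathcal E(f_t)/\lambda$. Since $\|\varphi^*(X)X-\bar Y\|\le2/N$, the vector $Y'=\varphi^*(X)X-Y''$ satisfies (a). ∎

The two theorems share some preparation. Replacing $X$ by $X/\max\{1,\|X\|\}$ changes no kernel, so we may assume that $\|X\|\le1$. Choose an integer $q=q(\gamma)\ge3$ with $(eq/2)^2e^{-\gamma(q-2)}\le1/8$, and put
$$N=qk,\qquad\lambda=1/(8q).$$

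After $2k$ of the first $N$ vectors are erased, $q-2$ independent groups of $k$ vectors remain. There are at most $(eq/2)^{2k}$ ways to erase. So under (2), with probability at least $7/8$,
$$\{X_i:\ i\le N,\ i\notin I\}^\perp\cap T\subset\rho B_2^n\quad\text{whenever }|I|=2k.\tag{6}$$

Next, for $R>0$ choose $b=b(R)\ge1$ so large that the following holds with probability at least $7/8$. Whenever $|I|=2k$, each vector of norm at most $R$ in the span of $\{X_i:i\le N,\ i\notin I\}$ is a combination of these vectors with coefficients bounded by $b/N$. Such a $b$ exists because the pseudo-inverses of the finitely many matrices involved have finite norms. It depends on $\mu$, $N$ and $R$, but not on $T$.

Finally, for a weight $\varphi$ and a nonempty compact set $S\subset S^{n-1}$, let
$$\nu_m(S)=\min_{u\in S}\big|\{i\le m:\ |\langle Y_i,u\rangle|>1\}\big|.$$
Suppose that $\mathbb P(\nu_N(S)\le k)<1/2$. Then $\mathbb E\nu_N(S)\ge k/2$, and splitting the sample into blocks gives $\mathbb E\nu_m(S)\ge m/(4q)$ for $m\ge N$. Changing one $X_i$ changes $\nu_m(S)$ by at most $1$, so the bounded differences inequality yields
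$$\mathbb P\big(\nu_m(S)\le m/(8q)\big)\le\exp\big(-m/(32q^2)\big),\qquad m\ge N.\tag{7}$$
The opposite case produces flat combinations.

**Lemma 9.** *Assume (2). Let $D=2(B_2^n+\rho T^\circ)\subset RB_2^n$ and $b=b(R)$. Let $\varphi$ be any weight, and let $S$ be a compact set of unit vectors with $\|u\|_T\le1/(2\rho)$ on $S$. If $\mathbb P(\nu_N(S)\le k)\ge1/2$, there is a selection of length $N$ with $W\in D$ almost surely and $\sigma(a)\ge2\lambda$.*

*Proof.* With probability at least $1/4$, the event (6), the event defining $b$, and $\{\nu_N(S)\le k\}$ all occur. Fix such a sample. There is $u\in S$ for which $I_0=\{i\le N:|\langle Y_i,u\rangle|>1\}$ has at most $k$ elements. Write $Z_\theta=\sum_i\theta_iX_i$, and consider the compact convex set
$$\Theta=\big\{\theta\in[-b/N,b/N]^N:\ \theta=0\text{ on }I_0,\ \ Z_\theta\in D,\ \ \langle Z_\theta,u\rangle\ge1\big\}.$$

For every $I$ with $|I|\le k$, some element of $\Theta$ vanishes on $I$. Indeed, enlarge $I\cup I_0$ to a set of $2k$ indices, and let $H$ be the span of the other $X_i$. By (6), $|\langle u,t\rangle|\le\rho\|t\|_T$ for $t\in H^\perp$. The Hahn–Banach theorem gives $y\in\rho T^\circ$ with $u-y\in H$. The vector $Z=2(u-y)$ lies in $D\cap H$ and satisfies $\langle Z,u\rangle\ge2-2\rho\|u\|_T\ge1$. By the choice of $b$, it has admissible coefficients.

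Let $\theta\in\Theta$ minimize $s=\max_i|\theta_i|/\varphi(X_i)$. The maximum is attained at more than $k$ indices. Otherwise, moving slightly towards an element of $\Theta$ that vanishes at these indices would decrease $s$. Moreover,
$$1\le\langle Z_\theta,u\rangle\le s\sum_{i\notin I_0}|\langle Y_i,u\rangle|\le sN.$$
Put $a_i=\theta_i/(s\varphi(X_i))$. Then $W=Z_\theta/(sN)\in D$. At each maximizing index, $|a_i|=1$ and $\varphi(X_i)=|\theta_i|/s\le b$. Taking $a=0$ for the other samples, we get $\sigma(a)\ge k/(4N)=2\lambda$. ∎

*Proof of Theorem 5.* Let $D$ be as in Lemma 9, with radius $R$. Apply Lemma 4 with $b=b(R)$ and $\mathcal Q=\operatorname{conv}\{z\otimes z:z\in D\}$. Let $S=\{u\in S^{n-1}:\|u\|_T\le1/(2\rho)\}$; if it is empty, (a) is trivial. Otherwise Lemma 4(b) and Lemma 9 give $\mathbb P(\nu_N(S)\le k)<1/2$, and (a) follows from (7).

Every $Q\in\mathcal Q$ satisfies $Q\preceq8Q_1+8Q_2$, where $Q_1,Q_2\succeq0$, $\operatorname{tr}Q_1\le1$ and $\langle Q_2t,t\rangle\le\rho^2\|t\|_T^2$. At most $k$ eigenvalues of $Q_1$ exceed $1/k$. Hence Lemma 4(a) gives
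$$\mathbb E\,Y'\otimes Y'\preceq A+B,\qquad A\succeq0,\quad\operatorname{rank}A\le k,\quad B=C(\mathrm{Id}+kQ_2).$$
Write $Y'=A(A+B)^{-1}Y'+B(A+B)^{-1}Y'$. The first term lies in the range of $A$, which we add to $F$. The second has second moment matrix at most $B(A+B)^{-1}B\preceq B$. This proves (b). ∎

*Proof of Theorem 6.* Put $h=\gamma^2k/1600$, so that $1\le h\le k$, and put $\eta=\gamma\sqrt k/(8\sqrt n)$. Define
$$\mathcal A=\{A:\ 0\preceq A\preceq\mathrm{Id},\ \operatorname{tr}A\le h\},\qquad\mathcal Q=\{Q\succeq0:\ \operatorname{tr}(AQ)\le9\text{ for all }A\in\mathcal A\}.$$
Apply Lemma 4 with this $\mathcal Q$ and $b=b(2+1/\eta)$.

A matrix in $\mathcal Q$ has at most $h$ eigenvalues above $9/h$. To see this, test it against a multiple, of trace $h$, of the projection onto $\lfloor h\rfloor+1$ eigenvectors. Add to $F$ the eigenvectors of $Q$ with eigenvalue above $9/h$. Since $N/h$ depends only on $\gamma$, Lemma 4(a) gives the second moment bound in (b).

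*Sets of small width.* We show that (7) holds for every nonempty compact $S\subset S^{n-1}$ with $\ell_*(S)\le\gamma\sqrt k/8$. Suppose that $\mathbb P(\nu_N(S)\le k)\ge1/2$. For $A\in\mathcal A$, the body
$$T=\operatorname{conv}(S\cup-S)+A^{1/2}B_2^n+\eta B_2^n$$
has $\ell_*(T)\le\gamma\sqrt k/2$. By (1), it satisfies (2) with $\rho=1/2$. The set $D=2B_2^n+T^\circ$ has radius at most $2+1/\eta$, and $\|A^{1/2}z\|\le3$ on $D$. So Lemma 9 gives a selection with $\sigma(a)\ge2\lambda$ and $\operatorname{tr}(A\,\mathbb E\,W\otimes W)\le9$.

The selections with $\sigma(a)\ge2\lambda$ form a convex compact set. By the minimax theorem, one of them works for all $A\in\mathcal A$ at once. This contradicts Lemma 4(b), and (7) follows. Taking $S=\{u\}$ also gives $\mathbb P(|\langle Y,u\rangle|>1)\ge1/(2q)$, which completes (b).

*A selection with Gaussian tails.* Fix $u\in S^{n-1}$ and let $N_1=128q^2k$. Call a selection of length $N_1$ *admissible* if $V=16qW$ satisfies $\langle V,u\rangle\ge0$ almost surely, and $\langle V,u\rangle=1$ with probability at least $1-e^{-4k}$. We claim that some admissible selection satisfies
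$$\mathbb E\exp\big(h\langle V,t\rangle^2/4\big)\le e^h\quad\text{for all }t\in S^{n-1}.\tag{8}$$
The admissible selections form a convex compact set, and $V$ is bounded. By the minimax theorem, it suffices to find, for each probability measure $\omega$ on $S^{n-1}$, an admissible selection with $V$ almost surely in
$$D_\omega=\Big\{z:\ \int\exp\big(h\langle z,t\rangle^2/4\big)\,d\omega(t)\le e^h\Big\}.$$

This set is closed, convex and symmetric, and contains $2B_2^n$. If $\|z\|_{D_\omega}=s>1$, Jensen's inequality shows that the integral is at least $e^{hs^2}$. Applying this to $z=G/\sqrt h$ gives
$$\mathbb E\|G\|_{D_\omega}^2\le h+\mathbb E\log\int e^{\langle G,t\rangle^2/4}\,d\omega(t)\le h+\log\sqrt2\le2h.$$
Thus $K=D_\omega^\circ$ satisfies $K\subset\frac12B_2^n$ and $\ell_*(K)\le\sqrt{2h}$. The radial projection $S$ of $u+K$ onto the sphere has
$$\ell_*(S)\le2(1+\sqrt{2h})\le5\sqrt h=\gamma\sqrt k/8.$$
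By (7), with probability at least $1-e^{-4k}$,
$$\max_{a\in[-1,1]^{N_1}}\langle W,t\rangle=\frac1{N_1}\sum_{i\le N_1}|\langle Y_i,t\rangle|\ge\frac1{16q}\quad\text{for all }t\in u+K.$$
For such a sample, the minimax theorem gives one $a$ that works for all $t\in u+K$. That is, $\langle W,u\rangle\ge1/(16q)+\|W\|_{D_\omega}$. Multiplying $a$ by $1/(16q\langle W,u\rangle)\le1$, we obtain $\langle V,u\rangle=1$ and $V\in D_\omega$. For the other samples take $a=0$. This proves (8).

*Larger samples.* Let $m\ge4N_1$, $M=\lfloor m/N_1\rfloor$ and $\Lambda=Mh$. Then $\Lambda\ge4$ and $\Lambda\ge c_1m$ for some $c_1=c_1(\gamma)>0$. For $u\in S^{n-1}$, let $\bar V_u$ be the average of independent copies of the vector $V$ in (8), formed on $M$ disjoint blocks of the sample. By convexity and independence, $\mathbb E\exp(\Lambda\langle\bar V_u,t\rangle^2/4)\le e^\Lambda$ for unit vectors $t$. Hence, for all $t$ and $s>0$,
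$$\mathbb P\big(|\langle\bar V_u,t\rangle|>s\|t\|\big)\le e^{\Lambda-\Lambda s^2/4},\qquad\mathbb P\big(\langle\bar V_u,u\rangle<\tfrac12\big)\le2^Me^{-2kM}\le e^{-\Lambda}.\tag{9}$$

Let $S\subset S^{n-1}$ be compact. By the majorizing measure theorem [14], there are sets $S_j\subset S$ with $|S_j|\le2^{2^j}$ and maps $\pi_j:S\to S_j$ such that
$$\sum_{j\ge0}2^{j/2}\|t-\pi_jt\|\le C_0\,\ell_*(S)\quad\text{for all }t\in S,$$
where $C_0$ is absolute. Choose $j_0$ with $\Lambda/8<2^{j_0}\le\Lambda/4$. By (9) and a union bound, the following fails with probability at most
$$e^{-3\Lambda/4}+\sum_{i\ge0}e^{-2\Lambda2^i}\le e^{-\Lambda/2}:$$
for all $u\in S_{j_0}$, $j\ge j_0$, $v\in S_j$ and $v'\in S_{j+1}$,
$$\langle\bar V_u,u\rangle\ge\tfrac12,\qquad|\langle\bar V_u,v'-v\rangle|\le4\cdot2^{(j-j_0)/2}\|v'-v\|.$$
For $t\in S$, take $u=\pi_{j_0}t$ and sum along the chain $(\pi_jt)_{j\ge j_0}$. This gives $|\langle\bar V_u,t-u\rangle|\le C\ell_*(S)/\sqrt\Lambda$, which is at most $1/4$ if $\ell_*(S)\le c_2\sqrt m$ for a suitable $c_2(\gamma)$. In that case,
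$$\frac14\le\langle\bar V_u,t\rangle\le\frac{32q}m\sum_{i\le m}|\langle Y_i,t\rangle|\quad\text{for all }t\in S.\tag{10}$$

Now let $m\ge8N_1$ and $\ell_*(S)\le c_2\sqrt{m/2}$. Choose $c_3\le1/2$ so that $\binom m{\lfloor c_3m\rfloor}\le e^{c_1m/8}$ for all $m$. Apply (10) to every subsample obtained by erasing $\lfloor c_3m\rfloor$ indices. With probability at least $1-e^{-c_1m/8}$, it holds for all of them. Erasing the largest terms shows that every $t\in S$ has at least $c_3m$ indices with $|\langle Y_i,t\rangle|\ge1/(128q)$.

Replace $\varphi$ by $128q\varphi$, which affects only the constant $C$ in (b). If $T$ is star-shaped and $\ell_*(T\cap\rho S^{n-1})\le c\rho\sqrt m$, take for $S$ the closure of $\rho^{-1}T\cap S^{n-1}$. It contains $t/\|t\|$ for every $t\in T$ with $\|t\|\ge\rho$. Letting $\rho$ decrease to $r_m^*(c,T)$ proves (a). ∎

*Proof of Corollary 7.* Let $c',C'$ be the constants of Theorem 6, and let $P$ be the orthogonal projection onto $F$. We have $\mathbb E\|PX\|^2\le C'k$ and $\mathbb E\|Y-PY\|^2\le C'n$. If $c$ is small and $C_1$ is large, then with probability at least $1-c'/4$,
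$$\|X\|\ge\sqrt n/2,\qquad\|PX\|\le\sqrt n/4,\qquad\|Y-PY\|\le C_1\sqrt n.$$
These inequalities imply $\varphi(X)\le4C_1$. By Hoeffding's inequality, with probability at least $1-e^{-c'^2m/8}$, at most $c'm/2$ indices have $\varphi(X_i)>4C_1$. At least $c'm/2$ of the indices in (3) therefore satisfy $|\langle X_i,t\rangle|\ge\|t\|/(4C_1)$. Adjusting the constants completes the proof. ∎

*Proof of Corollary 8.* The first assertion is Theorem 5(b) for $t=e_j$. Let $t=y-v$ and $\theta^2=m^{-1}\sum_{i\le m}\langle Y_i,t\rangle^2$. Theorem 5(a), applied to $t/\|t\|_1$, gives
$$\|t\|\le c^{-1/2}\theta+2\rho\|t\|_1.$$
The $i$-th largest coordinate of $t$ is at most $C_pi^{-1/p}$, so the claim is trivial when $\rho>1/4$. Otherwise use $\|t\|_1\le\sqrt s\,\|t\|+C_ps^{1-1/p}$ with $s=\lfloor1/(16\rho^2)\rfloor$. ∎

We end with the examples announced in Remark 2.

*The dimension of $F$.* Let $\gamma$ be a small absolute constant, with $\gamma\sqrt k\ge40$ and $k<n$. Let $F_0$ be a coordinate subspace of dimension $d=\lfloor\gamma^2k\rfloor$. Take $X=AG$, where $A$ multiplies $F_0$ by $L\ge1$ and fixes $F_0^\perp$. For $S\subset S^{n-1}$, the set $\{At/\|At\|:t\in S\}$ has $\ell_*$ at most $\sqrt d+\ell_*(S)$. So the Gaussian case of Theorem 2 gives (1), for every $L$.

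The small-ball condition for one vector of $F_0^\perp$ forces $\mathbb P(\varphi(X)\ge c')\ge c'$, with $c'$ independent of $L$. Then $\mathbb E\langle Y,t\rangle^2\ge c''L^2\|t\|^2$ on $F_0$. For large $L$ we must have $F^\perp\cap F_0=\{0\}$, so $\dim F\ge d$ in Theorem 6. The same argument applies to Theorem 5 with $T=B_1^n$, once $k\ge C\log n$.

*The factor $k$ and the probability.* In $\mathbb Re_0\oplus\mathbb R^d$, take
$$X=\varepsilon e_0+Le_J,\qquad T=[-e_0,e_0]+\tfrac14B_1^d,\qquad\rho=\tfrac12,$$
where $\varepsilon$ is a random sign and $J$ is independent and uniform in $\{1,\dots,d\}$. Conclusion (a) of Theorem 5 for $t=e_0$ forces $\mathbb P(\varphi(X)\ge1)\ge c$. Let $F'$ be the projection of $F$ onto $\mathbb R^d$. Since $\mathbb E\operatorname{dist}(e_J,F')^2=1-\dim F'/d$, the condition $\dim F\le cd/2$ implies
$$\max_{1\le j\le d}\mathbb E\langle Y',e_j\rangle^2\ge\frac{L^2}d\,\mathbb E\,\varphi(X)^2\operatorname{dist}(e_J,F')^2\ge\frac{cL^2}{2d}.\tag{11}$$

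First let $L=k/2$, and let $d\ge32k$ be a large constant multiple of $k$. With probability at least $1-e^{-k}$, the sample contains at least $k/2$ distinct values of $J$. Each $t\in\ker\Gamma_k\cap T$ then has $|t_0|\le1/4$, so (2) holds with $\gamma=1$. The right-hand side of (11) is of order $k$, while $\rho\|e_j\|_T=2$. Hence the factor $k$ in Theorem 5(b) cannot be improved.

Next let $k$ be a large constant multiple of $\sqrt d$. With probability at least $1/2$, two sample vectors have the same $J$ and opposite signs. Then $t_0=0$ on the kernel, and $\ker\Gamma_k\cap T\subset\rho B_2^n$ whatever the value of $L$. Letting $L\to\infty$ in (11) shows that (a) and (b) can hold only if $\dim F>cd/2$, which is of order $k^2$.
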